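\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}

\title{Flow Time with an Active Time Budget:\\ Near-Linear Time for Uniform Jobs with Agreeable Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ jobs of a common length, each with an integer release time and deadline. They must be processed on one machine in at most $k$ batches of size at most $B$, and the goal is to minimize total flow time. For agreeable deadlines, Davies, Khuller, and Zhang solved this problem in time $O(B\cdot k\cdot n)$ for unit jobs and $O(B\cdot k\cdot n^5)$ for uniform length jobs. Both bounds are at least quadratic in $n$ on feasible instances. Under the same assumptions, we give a deterministic algorithm with runtime $O(n\log n)$ for unit jobs and $O(n\log^2 n)$ for uniform length jobs, using $O(n)$ space, for all $B$ and $k$. For uniform length jobs with arbitrary deadlines, on any number of identical machines, we give a randomized algorithm with runtime $(B\cdot k\cdot n)^{1+o(1)}\log U$, where $U$ bounds the input numbers. The previous bound for that problem, on one machine, was $O(B\cdot k^2\cdot n^7)$.
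\end{abstract}

\section{Introduction}

A machine that processes jobs in batches often uses the same energy for a nearly empty batch as for a full one. Its operator therefore prefers to run few batches, while its clients prefer not to wait. The active time model of Chang, Gabow, and Khuller \cite{CGK} captures the operator's side. Davies, Khuller, and Zhang \cite{DKZ} brought in the clients' side by fixing a budget of batches and minimizing flow time within it. We show that, for agreeable deadlines, their problem can be solved almost as quickly as the jobs can be sorted.

The jobs are $[n]=\{1,\dots,n\}$, and they share an integer length $p\ge1$. They are called \emph{uniform}, or \emph{unit} when $p=1$. Job $j$ has an integer release time $r_j\ge0$ and an integer deadline $d_j$, so its latest start time is $e_j=d_j-p$. A \emph{batch} is a set of at most $B$ jobs that start at a common integer time $t$ and occupy the machine during $[t,t+p)$. A schedule is \emph{feasible} if it has at most $k$ batches, no two batches on a machine overlap, and the start time $S_j$ of each job lies in $[r_j,e_j]$. Its flow time is $\sum_j(S_j+p-r_j)$, so it suffices to minimize $\sum_jS_j$. Deadlines are \emph{agreeable} if $r_i<r_j$ implies $d_i\le d_j$. There is one machine unless we say otherwise. We assume $1\le B,k\le n$, let $U\ge2$ bound the input numbers, and charge unit time for arithmetic on integers of $O(\log(nU))$ bits.

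A small example shows the difficulty that appears when $p>1$. A shuttle with two seats needs $p=10$ minutes for a round trip, and riders arrive at times $0$, $9$, and $19$. With two trips, it is best to leave at times $9$ and $19$, and the riders wait $9$ minutes in total. With three trips, it is best to leave at times $0$, $10$, and $20$, and they wait $2$ minutes. One extra trip has moved every departure, and two departures are no longer at arrival times. In general, up to $k\cdot n$ start times have to be considered, so a near-linear algorithm cannot afford to list them.

\subsection{Related Work}

Baptiste \cite{Baptiste} gave dynamic programs for batching uniform jobs under a large class of objectives. For flow time with neither deadlines nor a budget, Webster and Baker \cite{WB} gave an $O(n^3)$ algorithm. The number of batches was minimized by Chang, Gabow, and Khuller \cite{CGK} on one machine, and by Koehler and Khuller \cite{KK} on parallel machines. The latter paper also has a pseudo-polynomial algorithm for more general objectives that depend on the number of batches. Recent work studies weighted throughput under an active time budget \cite{AH} and online batching for flow time \cite{Christou}.

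The best bounds that we know for our problem are those of Davies, Khuller, and Zhang \cite[Theorems 1--3]{DKZ}, listed in the table below. They also asked whether instances with arbitrary deadlines can be solved quickly.

Budgeted problems on a line are often shortest $k$-link path problems in graphs with the Monge property \cite{AST}. Chrobak, Golin, Lam, and Nogneng \cite{CGLN} used this property to minimize the flow time of unit jobs under a budget on idle gaps. For arbitrary deadlines we follow a different line of work. Brucker and Kravchenko \cite{BK} scheduled uniform jobs by linear programming, and D\"urr and Hurand \cite{DH} showed that cumulative variables turn such programs into systems of difference constraints.

\subsection*{Pairwise Merging}

Chi and Lian \cite{CL} recently showed how to find a shortest $k$-link path in a Monge graph on $N$ vertices in time $O(N\log N)$. They cut the graph into blocks and keep a path in each block, with all paths optimal for one common charge per link. In each round they merge the blocks in pairs. A merge changes the number of links only slightly, so a few greedy one-link updates restore the budget. Each update is cheap because the new path interlaces the old one.

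The outer loop of our algorithm for agreeable deadlines is their scheme. For unit jobs, the main additional step is a reduction that removes the capacity constraint. For uniform jobs, the natural graph has a vertex for each of up to $k\cdot n$ start times, so their theorem does not give a near-linear bound. We have to carry out the merges and updates without building this graph.

\subsection{Our Contributions}

Our main result improves both theorems of \cite{DKZ} on scheduling all jobs with agreeable deadlines.

\begin{thm}\label{main}
Given $n$ uniform length jobs with agreeable deadlines on one machine, a deterministic algorithm either reports that no feasible schedule exists or finds one of minimum flow time, in time $O(n\log^2n)$ and space $O(n)$. If $p=1$, the runtime is $O(n\log n)$.
\end{thm}

A feasible instance has $B\cdot k\ge n$. The gain is therefore a factor of $\Omega(n/\log n)$ for unit jobs and $\Omega(n^5/\log^2n)$ for uniform jobs, for all feasible $B$ and $k$.

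Our second result drops the agreeable assumption and allows several machines, which share the budget of $k$ batches.

\begin{thm}\label{general}
Given $n$ uniform length jobs with arbitrary deadlines and $m$ identical machines, a randomized algorithm, with high probability, either reports that no feasible schedule exists or finds one of minimum flow time, in time $(B\cdot k\cdot n)^{1+o(1)}\log U$. Moreover, the minimum flow time is a convex function of $k$ over the feasible budgets.
\end{thm}

When $U$ is polynomial in $n$, this is within a factor $n^{o(1)}$ of the runtime that was previously known only for unit jobs with agreeable deadlines. The table compares the runtimes on one machine.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l||l|l|}
\hline
deadlines & job lengths & previous \cite{DKZ} & this paper\\
\hline\hline
agreeable & unit & $O(B\cdot k\cdot n)$ & $O(n\log n)$\\
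agreeable & uniform & $O(B\cdot k\cdot n^5)$ & $O(n\log^2n)$\\
\hline
arbitrary & unit & $O(B\cdot k^2\cdot n^4)$ & $(B\cdot k\cdot n)^{1+o(1)}\log U$, randomized\\
arbitrary & uniform & $O(B\cdot k^2\cdot n^7)$ & $(B\cdot k\cdot n)^{1+o(1)}\log U$, randomized\\
\hline
\end{tabular}
\end{center}

Theorem \ref{main} adds three ingredients to pairwise merging. First, for every $p$, the capacity $B$ can be replaced by tighter deadlines (Lemma \ref{reduction}). Second, optimal schedules for two adjacent blocks of jobs predict the batch number of every job in an optimal schedule for their union, up to an additive constant (Lemma \ref{merge}). This holds even when the two schedules overlap in time. Third, the best schedule near such a prediction can be found in near-linear time (Lemma \ref{dp}). Our dynamic program moves whole ranges of candidate start times from one batch to the next with a few search tree operations.

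Theorem \ref{general} rests on the fact that, once the batches have start times, the deadlines affect feasibility but not the minimum flow time. Splitting the jobs into $B$ classes then makes the flow time linear over a system of difference constraints.

\section{Unit and uniform jobs, agreeable deadlines}\label{sec:agreeable}

This section proves Theorem \ref{main}. Sort the jobs by release time, breaking ties by deadline, so that $r_j$ and $e_j$ are both non-decreasing. A schedule is \emph{ordered} if $S_1\le\dots\le S_n$. If $i<j$ and $S_i>S_j$, then swapping the two jobs preserves feasibility and flow time. So every feasible schedule can be made ordered, as observed in \cite{Baptiste,DKZ}.

We will reduce the problem to the following one, which has no capacities. A \emph{dispatch instance} consists of integer arrival times $a_1<\dots<a_n$, integer limits $\ell_1\le\dots\le\ell_n$, and an integer spacing $q\ge1$. A \emph{timetable} is a finite set $X\subset\mathbb Z$ whose points are pairwise at least $q$ apart. Job $j$ \emph{departs} at
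\[
X(j)=\min\{x\in X:x\ge a_j\},
\]
where $\min\emptyset=\infty$. A \emph{block} is a non-empty set $J$ of consecutive jobs. The timetable $X$ \emph{serves} $J$ if $X(j)\le\ell_j$ for all $j\in J$. Its cost $F_J(X)$ is $\sum_{j\in J}X(j)$ if it serves $J$, and $\infty$ otherwise. The dispatch problem is to minimize $F_{[n]}(X)$ subject to $|X|\le k$.

The first step of the reduction extends the pre-processing of \cite{DKZ} from unit jobs to all $p$.

\begin{lemma}\label{reduction}
From the sorted jobs, one can build in time $O(n)$ a dispatch instance that is feasible if and only if the scheduling instance is. An optimal timetable yields an optimal schedule in time $O(n)$. If $p=1$, then $q=1$.
\end{lemma}

\begin{proof}
\textbf{Spreading the release times.} Put $\bar r_j=r_j$ for $j\le B$, and $\bar r_j=\max(r_j,\bar r_{j-B}+p)$ for $j>B$. By induction, this sequence is non-decreasing. An ordered feasible schedule has $S_j\ge S_{j-B}+p$, so by induction it has $S_j\ge\bar r_j$. Replacing $r_j$ by $\bar r_j$ therefore changes neither feasibility nor the minimum $V$ of $\sum_jS_j$. Call the resulting instance $I$.

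\textbf{Breaking ties.} Let $M=n^2+1$. Set $q=Mp$ if $p>1$, and $q=1$ if $p=1$. Let $I'$ be the scheduling instance with the same $B$ and $k$, job length $q$, release times $a_j=M\bar r_j+j$, and latest start times $Me_j+n$. The $a_j$ are strictly increasing, and $a_{j+B}\ge a_j+q$.

Suppose $p>1$. If $S$ is feasible for $I$, then the start times $MS_j+n$ are feasible for $I'$. If $S'$ is feasible for $I'$, then the start times $\lfloor S'_j/M\rfloor$ are feasible for $I$. When $S'$ is optimal,
\[
M\sum_j\lfloor S'_j/M\rfloor\le\sum_jS'_j\le MV+n^2<M(V+1),
\]
so the rounded schedule is optimal for $I$.

Suppose $p=1$, and let $I_0$ be the relaxation of $I$ in which batches may share a time slot. A schedule for $I_0$ gives one for $I'$ if we move a batch with start time $t$ and largest job $c$ to time $Mt+c$. The same calculation shows that rounding an optimal schedule for $I'$ gives an optimal schedule for $I_0$. Such a schedule has at most $B$ jobs in each slot $t$. Otherwise, since at most $B$ jobs have $\bar r_j=t$, we could keep one full batch at $t$ that contains all such jobs of the slot, and run the remaining jobs of the slot at $t-1$ in its other batches. This would lower the cost. Merging the batches in each slot now gives an optimal schedule for $I$.

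\textbf{Removing the capacity.} Put $a_j=\infty$ for $j>n$, and let
\[
\ell_j=\min(Me_j+n,\ a_{j+B}-1).
\]
These limits are non-decreasing. If $X$ serves $[n]$, then $X(j)<a_{j+B}\le X(j+B)$ for $j\le n-B$, so at most $B$ jobs depart together. Hence, if $|X|\le k$, the start times $X(j)$ form a feasible schedule for $I'$ of the same cost.

Conversely, let $S'$ be an ordered optimal schedule for $I'$. We claim that $S'_j<a_{j+B}$ for all $j$. Suppose not, and take the smallest $j$ with $S'_j\ge a_{j+B}$. By minimality, $j$ is the first job of its batch. All jobs of the batch are therefore released by $a_{j+B-1}\le S'_j-1$. By optimality the batch cannot start one unit earlier, so there is a preceding batch, and it starts at $S'_j-q\ge a_{j+B}-q\ge a_j$. If the preceding batch is not full, moving $j$ into it lowers the cost. If it is full, its first job is $j-B$, and $S'_{j-B}\ge a_j$ contradicts the choice of $j$. This proves the claim. The set $X$ of batch start times of $S'$ thus satisfies $X(j)\le S'_j\le\ell_j$ for all $j$. So the dispatch instance and $I'$ have the same optimum.
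\end{proof}

From now on we work with the dispatch instance. Let $N_X(t)=|X\cap(-\infty,t]|$ for integers $t$. Let $\rho_X(j)=1+N_X(a_j-1)$, which is the rank in $X$ of the point at which $j$ departs.

Our structural statements all come from one exchange argument. It is an instance of a standard inequality for convex functions of differences, known from the theory of L-convex functions \cite{Murota}.

\begin{claim}\label{exchange}
Let $X$ and $Z$ be timetables and let $u\le v$ be integers. Put
\[
\delta=N_Z-N_X,\qquad h(t)=\max(u,\min(v,\delta(t))),\qquad h_0=\max(u,\min(v,0)).
\]
There are timetables $Y$ and $Y'$ with $N_Y=N_X+h-h_0$ and $N_{Y'}=N_Z-h+h_0$. They satisfy $|Y|+|Y'|=|X|+|Z|$, and for every block $J$,
\[
F_J(Y)+F_J(Y')\le F_J(X)+F_J(Z).
\]
\end{claim}

\begin{proof}
Both new functions vanish far to the left. Consider an interval $I=(s,t]$. The number $h(t)-h(s)$ lies between $0$ and $\delta(t)-\delta(s)=|Z\cap I|-|X\cap I|$. Hence the increments of the two new functions over $I$ lie between $|X\cap I|$ and $|Z\cap I|$, and they add up to $|X\cap I|+|Z\cap I|$. Intervals of length $1$ show that the functions count subsets $Y$ and $Y'$ of $X\cup Z$, with the stated total size. Intervals of length $q$ show that these subsets are timetables.

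It also follows that $I$ is missed by no more of the two sets $Y,Y'$ than of the two sets $X,Z$. We may assume that $X$ and $Z$ serve $J$. Then they meet $[a_j,\ell_j]$ for all $j\in J$, and so $Y$ and $Y'$ do too. Finally, $X(j)-a_j$ is the number of integers $t\ge a_j$ for which $X$ misses $[a_j,t]$, and likewise for the other three timetables. Summing over $t$ and $j$ gives the inequality.
\end{proof}

Let $f_J(\alpha)$ be the minimum of $F_J(X)$ over timetables with $\alpha$ points, so that $f_J(0)=\infty$. This function is non-increasing, because a point can always be added far to the right. When $f_J(\alpha)$ is finite, define the \emph{saving}
\[
\Delta_J(\alpha)=f_J(\alpha-1)-f_J(\alpha),
\]
which is a non-negative integer or $\infty$. We call $X$ \emph{best for its size} if $F_J(X)=f_J(|X|)<\infty$.

\begin{claim}\label{convex}
Let $X$ be best for its size $\alpha$ on the block $J$.
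\begin{enumerate}
\item[(i)] $\Delta_J(\alpha)\ge\Delta_J(\alpha+1)$.
\item[(ii)] If $\beta=\alpha\pm1$ and $f_J(\beta)<\infty$, then some $Y$ with $\beta$ points is best for its size and satisfies $|N_Y(t)-N_X(t)|\le1$ for all $t$.
\end{enumerate}
\end{claim}

\begin{proof}
For (i), we may assume $f_J(\alpha-1)<\infty$. Apply Claim \ref{exchange} with $[u,v]=[0,1]$ to best timetables of sizes $\alpha-1$ and $\alpha+1$. Both resulting timetables have $\alpha$ points, so $2f_J(\alpha)\le f_J(\alpha-1)+f_J(\alpha+1)$.

For (ii), apply Claim \ref{exchange} with $[u,v]=[-1,1]$ to $X$ and a best timetable $Z$ of size $\beta$. Then $|Y|=\beta$, $|Y'|=\alpha$, and $|N_Y-N_X|\le1$. Since $F_J(Y')\ge F_J(X)$, we get $F_J(Y)\le F_J(Z)$.
\end{proof}

For a charge $\lambda>0$, a timetable that serves $J$ is \emph{$\lambda$-optimal} for $J$ if it minimizes $G_J(X)=F_J(X)+\lambda|X|$. By Claim \ref{convex}(i), this holds exactly when $X$ is best for its size and
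\begin{equation}\label{charge}
\Delta_J(|X|)\ \ge\ \lambda\ \ge\ \Delta_J(|X|+1).
\end{equation}
We call $X$ \emph{lean} for $J$ if it serves $J$ and some job of $J$ departs at each of its points. If $X$ is best for its size and $\Delta_J(|X|)>0$, then $X$ is lean, since an unused point could be deleted at no cost. In particular, $\lambda$-optimal timetables are lean.

We can now prove our main structural lemma. Given $g:J\to\mathbb Z$, we say that $X$ \emph{follows} $g$ if $|\rho_X(j)-g(j)|\le5$ for all $j\in J$.

\begin{lemma}\label{merge}
Let block $J$ end with job $i$, and let block $J'$ begin with job $i+1$. Let $X$ and $X'$ be $\lambda$-optimal for $J$ and $J'$, respectively. Define $g(j)=\rho_X(j)$ on $J$, and $g(j)=|X|+\rho_{X'}(j)$ on $J'$. If some timetable serves $H=J\cup J'$, then some $\lambda$-optimal timetable $Z$ for $H$ follows $g$. Its size differs from $|X|+|X'|$ by at most $5$.
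\end{lemma}

\begin{proof}
Take any $\lambda$-optimal $Z_0$ for $H$. We adjust it first on $J'$ and then on $J$.

\textbf{The right block.} Let $R$ consist of the points of $Z_0$ from $a_{i+1}$ on, together with the last point of $Z_0$ before $a_{i+1}$ if there is one. Let $P=Z_0\setminus R$ and $\tau=Z_0(i+1)$. Apply Claim \ref{exchange} to $X'$ and $R$ with $[u,v]=[0,2]$. Here $\delta=N_R-N_{X'}$ and $N_Y=N_{X'}+h$. Since $G_{J'}(Y')\ge G_{J'}(X')$, the claim gives $G_{J'}(Y)\le G_{J'}(R)$.

The timetable $X'$ is lean, so it has no point before $a_{i+1}$. For $t<a_{i+1}$ we thus have $\delta(t)=N_R(t)\in\{0,1\}$, and so $N_Y(t)=N_R(t)$. Also $\delta(\tau)\le N_R(\tau)\le2$, so $h(\tau)\ge\delta(\tau)$ and $N_Y(\tau)\ge N_R(\tau)$. Hence $Y$ agrees with $R$ before $a_{i+1}$, and it has a point in $[a_{i+1},\tau]$.

It follows that $Z_1=P\cup Y$ is a timetable and that $Z_1(j)\le Z_0(j)$ for $j\in J$. Therefore
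\[
G_H(Z_1)=F_J(Z_1)+\lambda|P|+G_{J'}(Y)\le F_J(Z_0)+\lambda|P|+G_{J'}(R)=G_H(Z_0),
\]
and $Z_1$ is $\lambda$-optimal. Since $h$ takes values in $[0,2]$,
\begin{equation}\label{right}
\bigl|\,(\rho_{Z_1}(j)-\rho_{Z_1}(i+1))-(\rho_{X'}(j)-1)\,\bigr|\le2\qquad\text{for all }j\in J'.
\end{equation}

\textbf{The left block.} Let $L$ consist of the points of $Z_1$ up to and including $Z_1(i)$. Let $Q=Z_1\setminus L$ and $D=|L|-|X|$. Each of $L$ and $X$ has exactly one point from $a_i$ on; for $X$, this is because it is lean. Hence $N_L(t)-N_X(t)\in[D-1,D+1]$ for all $t\ge a_i-1$.

Apply Claim \ref{exchange} to $X$ and $L$ with $[u,v]=[D-1,D+1]$, and call the first resulting timetable $L'$. Since $X$ is $\lambda$-optimal, $G_J(L')\le G_J(L)$. For $t\ge a_i-1$ we have $N_{L'}(t)=N_L(t)-h_0$, so $L'$ and $L$ agree from $a_i$ on. Thus $Z=L'\cup Q$ is a timetable that agrees with $Z_1$ from $a_i$ on, and
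\[
G_H(Z)-G_H(Z_1)=G_J(L')-G_J(L)\le0.
\]
So $Z$ is $\lambda$-optimal, and \eqref{right} holds with $Z$ in place of $Z_1$. For $j\in J$, we have $|\rho_Z(j)-\rho_X(j)|=|h(a_j-1)-h_0|\le2$.

\textbf{Combining the bounds.} Since $Z$ is lean, it has at most one point in $[a_i,a_{i+1})$, so $\rho_Z(i+1)-\rho_Z(i)\in\{0,1\}$. As $\rho_X(i)=|X|$, we get $|\rho_Z(i+1)-|X|-1|\le3$. Adding \eqref{right} gives $|\rho_Z(j)-g(j)|\le5$ on $J'$. At the last job of $H$, we have $\rho_Z=|Z|$ and $g=|X|+|X'|$, which gives the bound on the size.
\end{proof}

Claim \ref{convex}(ii) and Lemma \ref{merge} both place the timetable we want near a known function $g$. The next lemma searches that neighborhood.

\begin{lemma}\label{dp}
Let $J$ be a block of $s$ jobs, and let $g:J\to\mathbb Z$ be non-decreasing. In time $O(s\log(2s))$ and space $O(s)$, one can compute values $\hat f(1),\dots,\hat f(s)$ with the following properties.
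\begin{enumerate}
\item[(i)] If $\hat f(\alpha)<\infty$, a timetable with $\alpha$ points and cost $\hat f(\alpha)$ can be output in time $O(\alpha)$.
\item[(ii)] If $X$ is lean for $J$ and follows $g$, then $\hat f(|X|)\le F_J(X)$.
\end{enumerate}
If $q=1$, the runtime is $O(s)$.
\end{lemma}

\begin{proof}
Renumber the jobs of $J$ as $1,\dots,s$, and set $a_0=a_1-q$ and $a_{s+1}=\infty$. Let $W_0=\{0\}$, and let $W_\alpha=\{c\in[s]:|g(c)-\alpha|\le5\}$ for $\alpha\in[s]$. These sets are intervals, they can be found in time $O(s)$, and $\sum_{\alpha\ge1}|W_\alpha|\le11s$.

\textbf{The dynamic program.} For each $c\in W_\alpha$ we keep a list $\mathcal L(\alpha,c)$ of \emph{labels} $(t,v)$ with $a_c\le t<a_{c+1}$. A label stands for a timetable of $\alpha$ points, ending at $t$, that serves jobs $1,\dots,c$ at cost $v$. We start with $\mathcal L(0,0)=\{(a_0,0)\}$. For $c\in W_\alpha$ with $c>b$, a label $(t,v)\in\mathcal L(\alpha-1,b)$ has the \emph{extension}
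\begin{equation}\label{extend}
\bigl(t',\ v+(c-b)t'\bigr),\qquad t'=\max(a_c,t+q),
\end{equation}
provided that $t'<a_{c+1}$ and $t'\le\ell_{b+1}$. One label \emph{dominates} a different one if it is no larger in either coordinate. The list $\mathcal L(\alpha,c)$ holds the undominated extensions to $c$, sorted by time, so its values $v$ strictly decrease. Let $\hat f(\alpha)$ be the last value in $\mathcal L(\alpha,s)$, or $\infty$ if $s\notin W_\alpha$ or the list is empty.

Consider a chain of extensions through jobs $0=c_0<c_1<\dots<c_\alpha=s$, with times $t_1,\dots,t_\alpha$. These times are at least $q$ apart, and $a_{c_i}\le t_i<a_{c_i+1}$. So the jobs that depart at $t_i$ are exactly $c_{i-1}+1,\dots,c_i$. They meet their limits because the first of them does. Hence a finite $\hat f(\alpha)$ is the cost of a timetable with $\alpha$ points.

For (ii), let $X=\{x_1<\dots<x_\alpha\}$, and let $c_i$ be the last job that departs at $x_i$. Put $x_0=a_0$ and $c_0=0$. For $i\ge1$ we have $c_i\in W_i$, $c_i>c_{i-1}$, and
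\[
\max(a_{c_i},x_{i-1}+q)\le x_i<a_{c_i+1},\qquad x_i\le\ell_{c_{i-1}+1}.
\]
So a label of $\mathcal L(i-1,c_{i-1})$ with time at most $x_{i-1}$ has an extension to $c_i$ with time at most $x_i$. By induction, $\mathcal L(i,c_i)$ has a label with $t\le x_i$ and $v\le\sum_{j\le c_i}X(j)$. Taking $i=\alpha$ proves (ii).

\textbf{Storing the lists.} Each list is stored in the leaves of a 2--3 tree, in strictly increasing order of time. The \emph{slope} of consecutive labels $(t,v)$ and $(t',v')$ is $(v'-v)/(t'-t)$, kept as a fraction. Every node stores the first label, the last label, and the largest slope in its subtree. These fields can be computed from those of its children in constant time. Every node also stores a pending map for its descendants, of the form
\[
(t,v)\mapsto(t+A,\ v+Ct+E).
\]
Such maps are closed under composition, and each adds $C$ to every slope. So a map can be applied to a node, or pushed to its children, in constant time. The usual tree algorithms then support the following operations in logarithmic time: searching or splitting at a given time, concatenating, deleting a label, applying a map to a whole list, and finding a pair of largest slope.

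We build layer $\alpha$ from layer $\alpha-1$ in three steps, consuming the old lists. Write $w_\alpha=1+|W_{\alpha-1}|+|W_\alpha|$.

\textbf{Step 1: extensions with $t+q\le a_c$.} For a fixed $c$, these extensions all have time $a_c$, so only the cheapest matters. We find it, if it exists, and make it the first label of $\mathcal L(\alpha,c)$. Note that $t+q\le a_c$ already implies $b<c$.

Scan $c\in W_\alpha$ in increasing order. Call $b\in W_{\alpha-1}$ \emph{ready} if $a_{b+1}-1+q\le a_c$. The ready indices form a growing prefix of $W_{\alpha-1}$, and all of their labels satisfy $t+q\le a_c$. Among the other indices, only the smallest can have such a label. We handle that index by one search for its last label with $t\le a_c-q$.

For a ready $b$ with a non-empty list, let $\mu_b$ be the last value in the list. Put $\phi_b(x)=\mu_b-bx$ for $x\le\ell_{b+1}$, and $\phi_b(x)=\infty$ otherwise. The cheapest extension from a ready index has value $c\,a_c+\min_b\phi_b(a_c)$. For $b<b'$, define
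\[
\tau(b,b')=\min\Bigl(\ell_{b+1}+1,\ \frac{\mu_{b'}-\mu_b}{b'-b}\Bigr).
\]
Since $\ell_{b+1}\le\ell_{b'+1}$, an integer $x$ has $\phi_b(x)<\phi_{b'}(x)$ if $x<\tau(b,b')$, and $\phi_{b'}(x)\le\phi_b(x)$ otherwise.

We can therefore use a deque, as in Hirschberg and Larmore \cite{HL}. It holds indices $b_1<\dots<b_z$ with increasing thresholds $\tau(b_i,b_{i+1})$. Before appending a newly ready $b$, we drop the last index while $z\ge2$ and $\tau(b_{z-1},b_z)\ge\tau(b_z,b)$. At every $x$, one of its two neighbors is at least as good as the dropped index. Before answering the query $a_c$, we drop the first index while $z\ge2$ and $\tau(b_1,b_2)\le a_c$. The next index is at least as good at this and all later queries. The first remaining index then attains the minimum. Each index enters and leaves at most once, so the deque takes time $O(w_\alpha)$.

\textbf{Step 2: extensions with $t+q>a_c$.} Here $a_c<t+q<a_{c+1}$, which determines $c$. Each old label thus has at most one such extension, and we can move the label instead of copying it.

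The intervals $[a_b+q,a_{b+1}+q)$ for $b\in W_{\alpha-1}$ are disjoint, and so are the intervals $(a_c,a_{c+1})$ for $c\in W_\alpha$. Hence at most $w_\alpha$ pairs $(b,c)$ have intersecting intervals, and one scan lists them from left to right. For each such pair with $b<c$, we split off from $\mathcal L(\alpha-1,b)$ the range of labels with $a_c<t+q<a_{c+1}$ and $t+q\le\ell_{b+1}$. We apply the map
\[
(t,v)\mapsto\bigl(t+q,\ v+(c-b)(t+q)\bigr)
\]
to the whole range, which carries out \eqref{extend}, and we append the result to $\mathcal L(\alpha,c)$. The times in each new list are strictly increasing. Old labels that were not moved are discarded.

\textbf{Step 3: pruning.} While a new list has consecutive labels with slope at least $0$, we delete the later one, which is dominated. When no such pair remains, the values strictly decrease, so exactly the undominated labels are left.

\textbf{Runtime and output.} Apart from the initial label, labels are created only in Step 1, at most once for each pair $(\alpha,c)$. So at most $11s+1$ labels ever exist, and each is deleted at most once. Besides deletions, layer $\alpha$ uses $O(w_\alpha)$ tree operations, and $\sum_\alpha w_\alpha=O(s)$. The total time is $O(s\log(2s))$. If $q=1$, then $t+q\le a_{b+1}\le a_c$ for every extension. Step 2 then moves nothing, every list has at most one label, and the total time is $O(s)$.

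To recover timetables, we give each created label a permanent record. It holds the layer $\alpha_0$ and time $t_0$ of creation, and a pointer to the record of the label that was extended. A label keeps its record when it is moved. If it has reached layer $\alpha$, then the points of ranks $\alpha_0,\dots,\alpha$ in its timetable are $t_0,t_0+q,\dots,t_0+(\alpha-\alpha_0)q$. The earlier points are found in the same way from the preceding record, read at layer $\alpha_0-1$. This proves (i), and the records take space $O(s)$.
\end{proof}

We set $\hat f(0)=\hat f(s+1)=\infty$. Lemma \ref{dp} lets us add or remove one point.

\begin{claim}\label{update}
Let $X$ be $\lambda$-optimal for $J$, with $|X|=\alpha$. One call to Lemma \ref{dp} determines $\Delta_J(\alpha)$ and $\Delta_J(\alpha+1)$. It also gives a best timetable of size $\alpha-1$ if $\Delta_J(\alpha)<\infty$, and a best timetable of size $\alpha+1$ if $\Delta_J(\alpha+1)>0$.
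\end{claim}

\begin{proof}
Use $g=\rho_X$. By Lemma \ref{dp}(i), $\hat f\ge f_J$. Let $\beta=\alpha\pm1$. If $f_J(\beta)<\infty$ and $\Delta_J(\beta)>0$, then the timetable of Claim \ref{convex}(ii) is lean and follows $g$, so $\hat f(\beta)=f_J(\beta)$.

If $f_J(\alpha-1)$ is finite, then $\Delta_J(\alpha-1)\ge\Delta_J(\alpha)\ge\lambda>0$. Hence $f_J(\alpha-1)=\hat f(\alpha-1)$ in all cases. If $\Delta_J(\alpha+1)=0$, then $f_J(\alpha+1)=f_J(\alpha)$. Hence $f_J(\alpha+1)=\min(f_J(\alpha),\hat f(\alpha+1))$ in all cases.
\end{proof}

It remains to put these routines into the merging scheme of Chi and Lian \cite{CL}.

\begin{proof}[Proof of Theorem \ref{main}]
Sort the jobs and apply Lemma \ref{reduction}. If $a_j>\ell_j$ for some $j$, report that the instance is infeasible.

At level $i=0,1,\dots,\lceil\log_2n\rceil$, we divide $[n]$ into $n_i=\lceil n/2^i\rceil$ blocks of $2^i$ jobs, where the last block may be shorter. Each block $J$ gets its own timetable $X_J$, with no constraint between different blocks. The budget of level $i$ is $k_i=k+n_i-1$.

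This budget suffices for a feasible instance. Indeed, let $X$ serve $[n]$ with at most $k$ points, and give block $J$ the points $\{X(j):j\in J\}$. At most $k-1$ indices $j$ have $X(j)\ne X(j+1)$, so these timetables have at most $k_i$ points in total.

Write $K=\sum_J|X_J|$. We keep a charge $\lambda$ that is $1/2$ or a positive integer. At the end of level $i$, the following invariant holds:
\begin{quote}
Every $X_J$ is $\lambda$-optimal for $J$. Moreover, $K\le k_i$, with equality unless $\lambda=1/2$.
\end{quote}
At level $0$, we take $X_{\{j\}}=\{a_j\}$ and $\lambda=1/2$. We pass from level $i-1$ to level $i$ in two phases.

\textbf{Merging.} For each pair of blocks $J,J'$ to be joined, we call Lemma \ref{dp} with the function $g$ of Lemma \ref{merge}, which is non-decreasing. Among the sizes $\alpha$ within $5$ of $|X_J|+|X_{J'}|$, we choose one that minimizes $\hat f(\alpha)+\lambda\alpha$. If the minimum is infinite, then by the two lemmas no timetable serves $J\cup J'$, and we report infeasibility. Otherwise, by the same lemmas, the timetable found is $\lambda$-optimal. An unpaired last block keeps its timetable.

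Merging changes $K$ by at most $5n_i$, and $0\le k_{i-1}-k_i\le n_i$. So now $K\le k_i+6n_i$. If $\lambda\ne1/2$, then also $K\ge k_i-5n_i$.

\textbf{Restoring the budget.} While $K>k_i$, we choose a block with the smallest $\Delta_J(|X_J|)$. If this saving is infinite, then no block can be served with fewer points. The budget $k_i$ is then too small, and we report infeasibility. Otherwise, we set $\lambda$ to this saving and replace $X_J$ by a best timetable with one point fewer.

While $K<k_i$ and $\lambda\ne1/2$, we choose a block with the largest $\Delta_J(|X_J|+1)$. If this saving is $0$, we set $\lambda=1/2$. Otherwise, we set $\lambda$ to this saving and replace $X_J$ by a best timetable with one point more.

In each case, the new charge lies between $\max_J\Delta_J(|X_J|+1)$ and $\min_J\Delta_J(|X_J|)$, evaluated before the replacement. So \eqref{charge} holds for all the old timetables at the new charge. A replacement has the same value of $G_J$ at the new charge as the timetable it replaces, so it is $\lambda$-optimal too. The invariant is restored after $O(n_i)$ steps.

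\textbf{Correctness.} The last level has one block $[n]$, one timetable $X$, and budget $k$. If $|X|=k$, then $X$ is optimal because it is best for its size. If $|X|<k$, then $\lambda=1/2$. Finite savings are integers, so \eqref{charge} gives $\Delta_{[n]}(|X|+1)=0$. By Claim \ref{convex}(i) all later savings vanish, and again $X$ is optimal. Lemma \ref{reduction} turns $X$ into an optimal schedule.

\textbf{Runtime and space.} We get the savings and replacements from Claim \ref{update}, and keep the savings in a heap. After a replacement, only the changed block needs a new call. Level $i$ therefore makes $O(n_i)$ calls to Lemma \ref{dp}, each on at most $2^i$ jobs. Since $n_i2^i\le3n$, these calls take time $O(n\log n)$ per level, or $O(n)$ per level if $q=1$. Sorting and all heap operations take time $O(n\log n)$, because $\sum_in_i=O(n)$. The total is $O(n\log^2n)$, or $O(n\log n)$ if $p=1$.

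Each block stores a constant number of timetables with at most $|J|$ points each, so the space is $O(n)$. All integers used are bounded by a polynomial in $n$ and $U$.
\end{proof}

\section{Non-agreeable Deadlines}\label{sec:general}

We now allow arbitrary deadlines and $m$ identical machines, and prove Theorem \ref{general}. We may assume $m\le n$. We may also assume $B\cdot k\ge n$ and $r_j\le e_j$ for all $j$, since otherwise the instance is infeasible. Jobs are numbered by release time.

In an optimal schedule, every batch starts at a release time or at the end of the preceding batch on its machine, as it could otherwise start earlier. So, as in \cite{Baptiste,DKZ}, we may restrict the start times to
\[
T=\{r_j+ip:j\in[n],\ 0\le i<k\}=\{t_1<\dots<t_N\},\qquad N\le k\cdot n.
\]
Following D\"urr and Hurand \cite{DH}, we use cumulative variables $y_0,\dots,y_N$. The difference $y_i-y_{i-1}$ is the number of batches, possibly empty, that start at $t_i$. For an integer $t$, write $y(t)$ for the variable with index $|T\cap(-\infty,t]|$. Let $n_{jj'}$ be the number of jobs $u$ with $[r_u,e_u]\subseteq[r_j,e_{j'}]$. Consider the constraints
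\begin{align}
&y_{i-1}\le y_i,\qquad y(t_i)-y(t_i-p)\le m,\qquad y_N-y_0\le k &&(i\in[N]),\label{machines}\\
&y(e_{j'})-y(r_j-1)\ge\lceil n_{jj'}/B\rceil &&(r_j\le e_{j'}).\label{hall}
\end{align}
Let $R_i$ be the number of jobs released at or before $t_i$, with $R_0=0$.

\begin{lemma}\label{queue}
An integer vector $y$ describes the batches of a feasible schedule if and only if it satisfies \eqref{machines} and \eqref{hall}. In that case, the minimum flow time with these batches is
\[
np+\sum_{i=1}^{N-1}(t_{i+1}-t_i)(R_i-c_i),\qquad\text{where}\quad c_i=\min_{0\le h\le i}\bigl(R_h+B(y_i-y_h)\bigr).
\]
A schedule that attains it can be built in time $O(N+n\log n)$.
\end{lemma}

\begin{proof}
The constraints are clearly necessary. Suppose that they hold, and assign the batches to the machines cyclically in order of start time. If two batches on one machine overlapped, then $m+1$ batches would start in some $(t_i-p,t_i]$, contrary to \eqref{machines}. For any set of jobs, the union of their windows $[r_u,e_u]$ is a disjoint union of intervals of the form $[r_j,e_{j'}]$. So \eqref{hall} implies Hall's condition for matching the jobs to the $B$ places of each batch, and a feasible assignment exists.

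Take such an assignment of minimum flow time. If a batch at $t_i$ has a free place, then no job released by $t_i$ starts later than $t_i$. Otherwise we could move that job to the free place without violating its deadline. The number $c_i$ of jobs started by $t_i$ thus satisfies $c_0=0$ and
\[
c_i=\min\bigl(R_i,\ c_{i-1}+B(y_i-y_{i-1})\bigr).
\]
Unrolling this recurrence gives the stated formula for $c_i$. Exactly $R_i-c_i$ jobs wait during $[t_i,t_{i+1})$, which gives the flow time.

To build the schedule, scan the batches in order of time. Fill each as far as possible with released jobs, earliest deadline first. By the standard exchange argument, this rule meets all deadlines whenever some assignment does. It also satisfies the recurrence above.
\end{proof}

The coefficient $B$ in the formula for $c_i$ does not fit a system of difference constraints. We remove it by dealing the jobs cyclically into $B$ classes. For $\theta\in[B]$, let
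\[
R_{\theta,i}=\lfloor(R_i+B-\theta)/B\rfloor,
\]
which counts the jobs $j\equiv\theta\pmod B$ released by $t_i$. Introduce variables $z_{\theta,i}$, where $z_{\theta,0}$ stands for $y_0$, and constraints
\begin{equation}\label{classes}
z_{\theta,i}\ge z_{\theta,i-1},\qquad y_i-z_{\theta,i}\le R_{\theta,i}\qquad(\theta\in[B],\ i\in[N]).
\end{equation}

\begin{claim}\label{split}
For integer $y$, the pointwise smallest solution $z$ of \eqref{classes} satisfies $\sum_\theta(y_i-z_{\theta,i})=c_i$ for all $i$.
\end{claim}

\begin{proof}
The smallest solution is $z_{\theta,i}=\max_{0\le h\le i}(y_h-R_{\theta,h})$. Therefore
\[
y_i-z_{\theta,i}=\min_{0\le h\le i}\left\lfloor\frac{R_h+B(y_i-y_h)+B-\theta}{B}\right\rfloor=\left\lfloor\frac{c_i+B-\theta}{B}\right\rfloor.
\]
These $B$ numbers add up to $c_i$.
\end{proof}

We use two results of Chen et al.\ \cite[Theorem 1.1 and Section 1.1]{Chen}. Both concern directed graphs with $E$ arcs and integer data, and both hold with high probability. A minimum cost flow with capacities at most $\Lambda$ and costs of absolute value at most $C$ can be computed in time $E^{1+o(1)}\log\Lambda\log C$. Single-source shortest paths can be computed, or a negative cycle detected, in time $E^{1+o(1)}\log C$.

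\begin{proof}[Proof of Theorem \ref{general}]
Consider the linear program that minimizes
\[
np+\sum_{i=1}^{N-1}(t_{i+1}-t_i)\Bigl(R_i-\sum_{\theta=1}^B(y_i-z_{\theta,i})\Bigr)
\]
subject to \eqref{machines}, \eqref{hall}, and \eqref{classes}. The objective is non-decreasing in $z$. By Lemma \ref{queue} and Claim \ref{split}, its minimum over integer solutions is the minimum flow time. The program has $O(B\cdot N+n^2)=O(B\cdot k\cdot n)$ constraints. It can be built in time $O(B\cdot k\cdot n\log n)$, using prefix sums for the numbers $n_{jj'}$.

Rename the variables $x_v$. Every constraint has the form $x_v-x_u\le\gamma_{uv}$, for an integer $\gamma_{uv}$ with $|\gamma_{uv}|\le n$. Up to a constant, the objective is $\sum_vw_vx_v$, where the $w_v$ are integers with $\sum_vw_v=0$ and $\sum_v|w_v|\le2BkU$. Create an arc $(u,v)$ of cost $\gamma_{uv}$ for each constraint. The constraints have a real solution, and then also an integer one, exactly when there is no negative cycle. We test this first.

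Suppose that the program is feasible. By \eqref{classes}, its objective is at least $np$, so its dual has an optimum. The dual asks for an uncapacitated flow of minimum cost with net outflow $w_v$ at each $v$. Some optimal flow is acyclic, so imposing the capacity $2BkU$ on every arc does not change the optimal cost. We compute an optimal flow with the algorithm of \cite{Chen}.

The residual graph of this flow in the uncapacitated network has no negative cycle. Add a source with an arc of cost $0$ to every vertex, and let $x_v$ be the distance from it to $v$. These distances are integers, they satisfy all constraints, and they are tight on every arc with positive flow. By complementary slackness, they are optimal for the linear program. Lemma \ref{queue} then gives an optimal schedule. The total runtime is $(B\cdot k\cdot n)^{1+o(1)}\log U$.

For convexity, define $T$ with $0\le i<n$, so that it works for every budget. Then $k$ occurs only as the right-hand side of one constraint. The value of a linear minimization program is convex in its right-hand side, and we have shown that this value is the minimum flow time for every feasible integer $k$.
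\end{proof}

\section{Conclusion and Future Work}

For agreeable deadlines on one machine, flow time can be minimized under a budget of batches in time $O(n\log n)$ for unit jobs and $O(n\log^2n)$ for uniform jobs. For uniform jobs with arbitrary deadlines on identical machines, the problem reduces to a minimum cost flow on $O(B\cdot k\cdot n)$ arcs.

Several questions remain. The second logarithm for uniform jobs comes only from the search trees in Lemma \ref{dp}, and it may be avoidable. We do not know whether near-linear time is possible for arbitrary deadlines, even with unit jobs, because Lemma \ref{reduction} relies on ordered schedules. Finally, our results require all jobs to be scheduled, so they do not cover the variant of \cite{DKZ} in which only a given number of jobs must be completed.

\end{document}
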